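\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\linf}[1]{\lVert#1\rVert_{\mathcal L_\infty}}
\newcommand{\Lone}{$\mathcal L_1$}
\newcommand{\I}{\mathbb I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}

\begin{document}

\title{\LARGE $\mathcal L_1$ Adaptive Control of Linear Parameter-Varying Systems with Unmatched Lipschitz Uncertainties: Exact Boundedness Conditions and Near-Optimal Peak Bounds}
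\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantee for \Lone{} adaptive control of linear parameter-varying (LPV) systems with unknown input gain and unmatched nonlinear uncertainties rests on a small-gain condition. This paper replaces it by exact conditions. We assume noise-free state feedback, matrices that are Lipschitz in the scheduling parameters, and uncertainties specified by a bound at the origin and a Lipschitz constant in the state. For the controller of Zhao, Snyder, Hovakimyan and Cao, robust boundedness of the reference system is necessary and sufficient for robust boundedness under fast sampling. It also implies that the states of the two systems differ by $O(T)$, where $T$ is the sampling time. The estimate is uniform in the filter bandwidth $k$ while $kT$ is below a threshold. We then introduce a nonlinear compensator for the unmatched uncertainty. Consider peak bounds that, like the known ones, are independent of how fast the uncertainty varies in time. Any such state and output bounds that a causal controller with bounded input can guarantee, even one that knows the gain and the uncertainty, are guaranteed by the adaptive controller up to $O(T+1/k)$. A variant with a short identification phase, which needs a bound on the rate of variation, also matches the input bound after that phase. Examples show that the order $T$ is sharp and that the small-gain condition can underestimate the tolerable Lipschitz constant by an arbitrarily large factor.
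\end{abstract}

\section{Introduction}\label{sec:intro}

{\em Linear parameter-varying} (LPV) models allow the desired dynamics of a control system to follow its operating condition \cite{rugh}. A gain-scheduled design must still cope with model errors, disturbances and changes in actuator effectiveness. {\em \Lone{} adaptive control} (\Lone AC) \cite{book} estimates their combined effect at a high rate and compensates for it through a low-pass filter. Its guarantees are peak bounds, valid from the initial time, that compare the closed loop with a non-adaptive {\em reference system} and with an uncertainty-free {\em ideal system}.

Unmatched uncertainties (UUs) act outside the range of the input matrix, so the input cannot cancel them. For square minimum-phase linear time-invariant (LTI) models, their effect on the output was treated by inversion in \cite{xargay}. Zhao, Snyder, Hovakimyan and Cao \cite{zhao} considered LPV models with unknown input gain and state-dependent UUs, and designed a linear compensator by peak-to-peak gain (PPG) minimization. Their main theorems assume a small-gain condition and a bound on the time variation of the uncertainty. They bound the distance to the reference system by a quantity of order $\sqrt T$ that grows with the filter bandwidth. The distance to the ideal system contains further terms $\alpha_1,\alpha_2,\alpha_3$ that do not vanish with $T$. The authors point out that the condition and the bounds may be conservative, and they do not enforce the condition in their simulations.

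Sharper estimates are available for narrower classes. For LTI models with known input gain and bounded unmatched disturbances, the bounds in \cite{tao,akinniyi} are of order $T$. They follow the argument of \cite[Section~3.3]{book}, which uses the prediction error rather than the estimation error, and we adopt that idea. For switched models with matched parametric uncertainties, \cite{snyder} uses a sufficient Lyapunov condition in place of a small-gain condition. For constant matched parameters, \cite{ortega} shows that stability of an associated proportional-integral loop is necessary. We are not aware of an exact condition for state-dependent UUs, or of a comparison between the bounds of \Lone AC for such UUs and the best bounds that any controller can provide.

For a known input matrix, optimal peak bounds are a classical subject of {\em set-theoretic control} \cite{bertsekas,shamma,blanchinimiani}. It is also known that, for stabilization of continuous-time linear systems with a known input matrix, measuring the uncertain parameters brings no advantage \cite{blanchini}. We borrow the backward recursion of \cite{bertsekas}, the $O(T^2)$ enlargement of an Euler step from \cite{saintpierre}, and the device of steering a plant along an auxiliary {\em guide} from \cite{krasovskii}. The task here is to make these tools work inside the adaptive loop, with an unknown gain, a delayed estimate, and a first-order loss over an infinite horizon.

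\underline{\it Statement of Contributions.}
We improve Theorems~1 and~2 of \cite{zhao} in three ways, under the assumptions of Section~\ref{sec:problem}.
First, for the same controller, the small-gain condition is replaced by a necessary and sufficient one, the bound on time variation is removed, and the state error is shown to have the sharp order $T$ (Theorem~\ref{thm:ref}). The constant is independent of the bandwidth $k$ as long as $kT$ stays below a threshold. For a scalar filter gain and input gains at distance less than one from the identity, the threshold is infinite.
Second, we change only the UU compensator and obtain, up to $O(T+1/k)$, the best state and output bounds available to any causal controller with bounded input (Theorem~\ref{thm:opt}). The competitor may be nonlinear and may know the gain and the uncertainty up to the present. The comparison is among bounds that, like $\alpha_1,\alpha_2,\alpha_3$, do not depend on the rate of time variation of the uncertainty.
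Third, when a bound on that rate is known, as in \cite{zhao}, a variant also matches the input bound after $m+1$ samples, where $m$ is the number of inputs (Theorem~\ref{thm:input}). This leads to a characterization of all attainable bounds (Corollary~\ref{cor:exact}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects basic estimates. The controller is described in Section~\ref{sec:arch} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} gives examples.

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\I$ for an identity matrix, and $\mathbf e_j$ for the $j$th unit vector. For a signal $g$, $\norm g_\tau\triangleq\sup_{0\le t\le\tau}\norm{g(t)}$ and $\linf g\triangleq\sup_\tau\norm g_\tau$. Derivatives are understood almost everywhere. Sums of sets are Minkowski sums. The arguments $t$ and $\theta$ are often omitted.

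\section{Problem Statement}\label{sec:problem}
As in \cite{zhao}, the plant is
\begin{equation}\label{eq:plant}
\dot x=A(\theta)x+B(\theta)\omega u_{\rm total}+f(t,x),\qquad y=C_m(\theta)x,\qquad x(0)=x_0,
\end{equation}
with $x\in\mathbb R^n$ and $u_{\rm total}=K_x(\theta)x+u\in\mathbb R^m$. The state and the scheduling vector $\theta(t)$ are measured. The constant matrix $\omega$ and the function $f$ are unknown. The baseline gain $K_x$ is given, and $u$ is to be designed. With $A_m\triangleq A+BK_x$, the ideal system is
\begin{equation}\label{eq:ideal}
\dot x_\id=A_mx_\id+Bu_\id,\qquad u_\id=K_r(\theta)r,\qquad y_\id=C_mx_\id,\qquad x_\id(0)=x_0 .
\end{equation}
We call $(x_0,\theta,r)$ {\em admissible} if $\norm{x_0}\le\rho_0$, $r$ is piecewise continuous with $\linf r\le\bar r$, and $\theta$ is Lipschitz with $\theta\in\Theta$ and $\dot\theta\in\Theta_d$. Here $\Theta$ and $\Theta_d\ni0$ are compact boxes. The following assumptions hold throughout.

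\begin{assumption}\label{as:gain}
(Input gain) $\omega$ lies in a known compact set $\Omega\ni\I$, and a matrix $K_0$ is known such that $-\omega K_0$ is Hurwitz for all $\omega\in\Omega$.
\end{assumption}
\begin{assumption}\label{as:lip}
(Parameter dependence) All parameter-dependent matrices are Lipschitz on $\Theta$, and $B(\theta)$ has full column rank.
\end{assumption}
\begin{assumption}\label{as:stable}
(Stability of the ideal system) $\dot x=A_m(\theta)x$ is exponentially stable, uniformly in the initial time and in admissible $\theta$.
\end{assumption}
\begin{assumption}\label{as:f}
(Uncertainty) $f$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. For known $b>0$, $L\ge0$ and $\rho>0$,
\begin{equation}\label{eq:class}
\norm{f(t,0)}\le b,\qquad \norm{f(t,x)-f(t,x')}\le L\norm{x-x'}\quad\text{if }\norm x,\norm{x'}\le\rho .
\end{equation}
\end{assumption}
Let $\cU$ be the set of these functions. Let $\cU_l\subset\cU$ consist of those that satisfy \eqref{eq:class} for all $x,x'\in\mathbb R^n$ and also
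\begin{equation}\label{eq:rate}
\norm{f(t,x)-f(t',x)}\le l\,|t-t'|\qquad\text{for all }t,t',x .
\end{equation}

\begin{remark}
Assumption~\ref{as:gain} is the filter stability requirement of \cite{zhao}, and Assumption~\ref{as:stable} follows from the Lyapunov inequality imposed there. Our $b$, $L$ and $l$ are its $b_f^0$, $L_f^\rho$ and $l_f$. We ask for more in one respect: \cite{zhao} explicitly assumes Lipschitz dependence on $\theta$ only for $B$, its pseudo-inverse and $K_x$. Smooth parameter dependence, as is usual in LPV design, is enough for the Lipschitz requirement of Assumption~\ref{as:lip}.
\end{remark}

Let $q=(\rho_*,\alpha_1,\alpha_2,\alpha_3)$ have finite nonnegative entries. A trajectory {\em meets} $q$ if
\[
\linf x\le\rho_*,\quad \linf{x-x_\id}\le\alpha_1,\quad \linf{u-u_\id}\le\alpha_2,\quad \linf{y-y_\id}\le\alpha_3 .
\]
We write $q+\epsilon$ for the vector with $\epsilon$ added to each entry.

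\begin{definition}\label{def:attain}
Fix $\omega\in\Omega$. A {\em causal controller} is any rule that assigns a measurable, locally bounded input $u$ to $(x_0,\theta,r,f)$, such that data which agree up to time $t$ produce inputs which agree almost everywhere on $[0,t]$. The vector $q$ is {\em attainable for $\omega$} if, for every $l>0$ and $\epsilon>0$, some causal controller meets $q+\epsilon$ for all admissible $(x_0,\theta,r)$ and all $f\in\cU_l$.
\end{definition}

\begin{remark}\label{rem:attain}
Every well-posed feedback law defines a causal controller. The definition also permits the use of $\omega$ and of the entire function $f(t,\cdot)$ at time $t$. Its quantifiers are those of \cite{zhao}, where the bounds $\rho_r,\alpha_1,\alpha_2,\alpha_3$ do not involve $l$, and $T$ is selected from $l$ and the tolerance. The main theorems of \cite{zhao} thus exhibit one attainable vector. Our goal is to achieve all of them.
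\end{remark}

\section{Preliminaries and Basic Lemmas}\label{sec:prelim}
Let $B^\dagger\triangleq(B^\top B)^{-1}B^\top$ and $\Pi\triangleq\I-BB^\dagger$. Both are Lipschitz in $\theta$. The plant can be written as
\begin{equation}\label{eq:plant2}
\dot x=A_mx+B\omega u+\bar f(t,x)=A_mx+Bu+\sigma,
\end{equation}
where $\bar f(t,x)\triangleq f(t,x)+B(\omega-\I)K_xx$ and $\sigma\triangleq B(\omega-\I)u+\bar f(t,x)$.

Fix $a>0$. The remaining design parameters are the sampling time $T\in(0,1]$ and the bandwidth $k>0$. Put $K\triangleq kK_0$, and let $\cC$ be the filter $\omega K(s\I+\omega K)^{-1}$. By a {\em stable LPV map} we mean the zero-state input-output map of a uniformly exponentially stable LPV system with Lipschitz matrices. Multiplication by a Lipschitz matrix $Q(\theta)$ is included. An example is the map $\cH$ from $g$ to the solution of $\dot x=A_mx+g$, $x(0)=0$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the known quantities of Section~\ref{sec:problem}, on $a$, and on the LPV maps and target bounds under discussion. They never depend on $T$, $k$, the horizon $\tau$, or the particular $\omega$, $f$, $x_0$, $\theta$ and $r$. The symbol $O(T)$ denotes a term of norm at most $cT$.

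Without \eqref{eq:rate}, the estimation error is small only on average. We measure it in the weaker norm
\[
[g]_\tau\triangleq\norm{\cD g}_\tau,\qquad (\cD g)(t)\triangleq\int_0^te^{-a(t-s)}g(s)\,ds .
\]

\begin{lemma}\label{lem:weak}
The following hold for measurable, locally bounded $g$.
\begin{enumerate}
\item[(a)] $[g]_\tau\le\norm g_\tau/a$. If $p$ is locally Lipschitz and $p(0)=0$, then $[\dot p]_\tau\le2\norm p_\tau$.
\item[(b)] A stable LPV map $\mathcal P$ satisfies $\norm{\mathcal Pg}_\tau\le c\norm g_\tau$ and $[\mathcal Pg]_\tau\le c[g]_\tau$. If it has no feedthrough, then $\norm{\mathcal Pg}_\tau\le c[g]_\tau$.
\item[(c)] $\norm{\cC g}_\tau\le c\norm g_\tau$, $\ [\cC g]_\tau\le c[g]_\tau$, and $\norm{\cC g}_\tau\le c(1+k)[g]_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel of $\cD$ has integral $1/a$, and $\cD\dot p=p-a\cD p$. This gives (a). From now on let $p=\cD g$, so that $g=\dot p+ap$.

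For a Lipschitz matrix $Q(\theta)$ we have $\cD(Qg)=Qp-\cD(\dot Qp)$, hence $[Qg]_\tau\le c[g]_\tau$. If $\dot\chi=A_\chi\chi+g$ and $\chi(0)=0$, then
\[
\tfrac d{dt}(\chi-p)=A_\chi(\chi-p)+(A_\chi+a\I)p .
\]
Uniform exponential stability therefore gives $\norm\chi_\tau\le c[g]_\tau$. Applying these two facts and (a) to a realization of $\mathcal P$ proves (b).

The integral of $\norm{\omega Ke^{-\omega Kt}}$ over $t\ge0$ is independent of $k$ and is bounded on the compact set $\Omega$. This proves the first bound in (c). The second follows because $\cC$ commutes with $\cD$. The third follows from $\cC g=\omega K(\I-\cC)p+a\cC p$.
\end{proof}

Let $\Upsilon\triangleq a/(e^{aT}-1)$. Define two averaging operators by $\cS g=\cS_0g=0$ on $[0,T)$ and, for $t\in[iT,(i+1)T)$ with $i\ge1$,
\[
(\cS g)(t)\triangleq\Upsilon\int_{(i-1)T}^{iT}e^{-a(iT-s)}g(s)\,ds,\qquad
(\cS_0g)(t)\triangleq\frac1T\int_{(i-1)T}^{iT}g(s)\,ds .
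\]
The kernel of $\cS$ lies between $0$ and $1/T$ and has integral $e^{-aT}\le1$.

\begin{lemma}\label{lem:average}
Let $\dot p=-ap+\hat g-g$ and $p(0)=0$, where $\hat g(t)=-\Upsilon p(iT)$ on $[iT,(i+1)T)$. Then $\hat g=\cS g$. Moreover, for a Lipschitz matrix $Q(\theta)$,
\begin{equation}\label{eq:average}
[\cS g-g]_\tau\le2T\norm g_\tau,\qquad
\norm{\cS g-\cS_0g}_\tau\le aT\norm g_\tau,\qquad
\norm{Q\cS g-\cS(Qg)}_\tau\le cT\norm g_\tau .
\end{equation}
\end{lemma}
\begin{proof}
For $0\le t\le T$, integration gives
\[
p(iT+t)=\frac{e^{a(T-t)}-1}{e^{aT}-1}\,p(iT)-\int_{iT}^{iT+t}e^{-a(iT+t-s)}g(s)\,ds .
\]
The coefficient of $p(iT)$ lies in $[0,1]$ and vanishes at $t=T$. Hence $\hat g=\cS g$ and $\norm p_\tau\le2T\norm g_\tau$. Since $p=\cD(\cS g-g)$, this is the first bound. The kernel of $\cS_0-\cS$ is nonnegative with integral $1-e^{-aT}\le aT$, which gives the second. The third holds because $\norm{Q(\theta(t))-Q(\theta(s))}\le cT$ when $|t-s|\le2T$.
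\end{proof}

When $\omega\ne\I$, the estimate of $\sigma$ contains the past input, which closes a fast loop around the filter. Such loops are familiar from time-delay control \cite{hsia} and discrete-time disturbance observers \cite{park}. The condition $\norm{\omega-\I}<1$ below is the usual one in time-delay control.

\begin{lemma}\label{lem:fast}
There is $h_0\in(0,\infty]$ such that, whenever $kT\le h_0$, the solution of
\begin{equation}\label{eq:fast}
\dot u=-K\big(u+(\omega-\I)\cS_0u-p\big),\qquad u(0)=0,
\end{equation}
satisfies $\norm u_\tau\le c\norm p_\tau$. If $K_0=\I$ and $\kappa\triangleq\max_{\omega\in\Omega}\norm{\omega-\I}<1$, one may take $h_0=\infty$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:fast} is equivalent to $\omega u=\cC\big(p-(\omega-\I)(\cS_0u-u)\big)$. Also,
$\norm{\cS_0u-u}_\tau\le2T\norm{\dot u}_\tau\le ckT(\norm u_\tau+\norm p_\tau)$.
By Lemma~\ref{lem:weak}(c), $\norm u_\tau\le c\norm p_\tau+ckT(\norm u_\tau+\norm p_\tau)$. It suffices to choose $h_0$ with $ch_0\le1/2$. If $K_0=\I$, the unit PPG of $k/(s+k)$ gives $\norm u_\tau\le\kappa\norm u_\tau+\norm p_\tau$ for all $k$ and $T$.
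\end{proof}
We fix such an $h_0$, and take $h_0=\infty$ in the second case.

\section{Robust Adaptive Control With Linear and Nonlinear Compensators}\label{sec:arch}
\subsection{Control architecture}
We keep the three components used in \cite{zhao}.

{\bf State Predictor:} With $\tilde x\triangleq\hat x-x$,
\begin{equation}\label{eq:predictor}
\dot{\hat x}=A_mx+Bu+\hat\sigma-a\tilde x,\qquad \hat x(0)=x_0 .
\end{equation}

{\bf Adaptive Law:}
\begin{equation}\label{eq:law}
\hat\sigma(t)=-\Upsilon\tilde x(iT),\qquad t\in[iT,(i+1)T).
\end{equation}
By \eqref{eq:plant2} and Lemma~\ref{lem:average}, $\hat\sigma=\cS\sigma$.

{\bf Control Law:}
\begin{equation}\label{eq:control}
\dot u=-K\big(u+B^\dagger\hat\sigma+\hat\eta-K_rr\big),\qquad u(0)=0 .
\end{equation}
The signal $\hat\eta$ compensates for the UUs. A {\em linear compensator} is $\hat\eta=\cN\Pi\hat\sigma$, where $\cN$ is a stable LPV map. In \cite{zhao}, $\cN=\bar\cH(\theta)B_u^\dagger$, where the columns of $B_u$ form a basis of the range of $\Pi$ and $\bar\cH(\theta)$ is obtained by PPG minimization.

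\subsection{Unmatched uncertainty attenuation via a guide}\label{sec:guide}
Fix a target $q$ and a design gain $\omega_0\in\Omega$. The guide is a discrete-time system with state $\xi=(z,\zeta)\in\mathbb R^{2n}$ and parameter $\vartheta\in\Theta$. Its components imitate $x$ and $x_\id$:
\begin{equation}\label{eq:guide}
\begin{aligned}
z^+&=z+TF+e, & F&\triangleq(A+B\omega_0K_x)z+B\omega_0(K_rv-\eta)+(b+L\norm z)d,\\
\zeta^+&=\zeta+TF_\id+e', & F_\id&\triangleq A_m\zeta+BK_rv .
\end{aligned}
\end{equation}
All matrices are evaluated at $\vartheta$. At each step the environment makes a {\em move} $(\vartheta^+,v,d)$, and the controller then makes a {\em reply} $(\eta,e,e')$. They are subject to
\begin{gather}
\vartheta^+\in\Theta\cap(\vartheta+T\Theta_d),\qquad\norm v\le\bar r,\qquad\norm d\le1,\label{eq:move}\\
\norm\eta\le\alpha_2,\qquad \norm e,\norm{e'}\le ET^2 .\label{eq:reply}
\end{gather}
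To specify $E$, put $R\triangleq\rho_*+\alpha_1+2$ and consider the compact set
\[
\vartheta\in\Theta,\quad\omega_0\in\Omega,\quad\norm z,\norm\zeta\le R,\quad\norm v\le\bar r,\quad\norm\eta\le\alpha_2+1,\quad\norm d\le1 .
\]
Let $M$ bound $\norm F$ and $\norm{F_\id}$ on this set, and also the norms of the elements of $\Theta_d$. Let $\Lambda$ be a Lipschitz constant of $F$ and $F_\id$ on this set with respect to each of $\vartheta$, $z$ and $\zeta$. Then
\[
E\triangleq\Lambda M+b+LR,\qquad J\triangleq\lceil R/T^2\rceil .
\]
Define
\begin{align*}
\cX_0(\vartheta)&\triangleq\{(z,\zeta):\ \norm z\le\rho_*,\ \norm{z-\zeta}\le\alpha_1,\ \norm{C_m(\vartheta)(z-\zeta)}\le\alpha_3\},\\
\cX_{j+1}(\vartheta)&\triangleq\{\xi\in\cX_0(\vartheta):\ \text{every move has a reply with }\xi^+\in\cX_j(\vartheta^+)\},
\end{align*}
and $\bar\cX(\vartheta)\triangleq J^{-1}\sum_{j=1}^J\cX_j(\vartheta)$. The {\em design condition} for $(q,\omega_0,T)$ is
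\begin{equation}\label{eq:test}
(x_0,x_0)\in\cX_J(\vartheta)\qquad\text{for all }\vartheta\in\Theta\text{ and }\norm{x_0}\le\rho_0 .
\end{equation}
It implies $\rho_0\le\rho_*$.

\begin{lemma}\label{lem:sets}
The sets $\cX_j(\vartheta)$ are compact, convex and decreasing in $j$. If \eqref{eq:test} holds, then $\cX_J\subset\bar\cX\subset\cX_0$. Moreover, for every $\xi\in\bar\cX(\vartheta)$ and every move there is a reply, with $E+1$ in place of $E$, such that $\xi^+\in\bar\cX(\vartheta^+)$.
\end{lemma}
\begin{proof}
Monotonicity follows by induction from $\cX_1\subset\cX_0$. Closedness follows by induction because the set of replies is compact and \eqref{eq:guide} is continuous.

Let $\xi=\sum_j\mu_j\xi_j$ be a convex combination, and let $(\vartheta^+,v,d)$ be a move. Put
\[
d'=\frac{b+L\norm z}{\sum_j\mu_j(b+L\norm{z_j})}\,d .
\]
Then $\norm{d'}\le1$. Choose at each $\xi_j$ a reply to $(\vartheta^+,v,d')$, with successor $\xi_j^+$. By \eqref{eq:guide}, the same convex combination of these replies is a reply at $\xi$ to $(\vartheta^+,v,d)$, with successor $\sum_j\mu_j\xi_j^+$. This proves convexity by induction, and the two inclusions follow.

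For the last claim take $\mu_j=1/J$, $\xi_j\in\cX_j(\vartheta)$ and $\xi_j^+\in\cX_{j-1}(\vartheta^+)$ for $j=1,\dots,J$. Subtract $\xi_1^+/J$ from $(e,e')$. Each of the two components changes by at most $R/J\le T^2$. The successor becomes $J^{-1}(\xi_2^++\dots+\xi_J^++0)$. It lies in $\bar\cX(\vartheta^+)$, because $0\in\cX_J(\vartheta^+)$ by \eqref{eq:test}.
\end{proof}

Suppose \eqref{eq:test} holds. The {\em guide compensator} has a scale factor $\lambda\in[1,2]$ and an input sequence $w_i\in\mathbb R^n$. It starts from $\vartheta_0=\theta(0)$ and $\xi_0=(x_0,x_0)/\lambda$. At time $iT$ it forms the move
\begin{equation}\label{eq:online}
\vartheta_{i+1}=\theta(iT),\qquad v_i=\frac{(\cS r)(iT)}\lambda,\qquad
d_i=\operatorname{sat}\Big(\frac{w_i}{\lambda(b+L\norm{z_i})}\Big),
\end{equation}
where $\operatorname{sat}$ is the projection onto the closed unit ball. This move satisfies \eqref{eq:move}, since $\Theta_d$ is convex and contains $0$. The compensator selects the reply of least norm among those provided by Lemma~\ref{lem:sets}, updates $\xi_i$ by \eqref{eq:guide}, and outputs
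\begin{equation}\label{eq:eta}
\hat\eta(t)=\lambda\eta_i,\qquad t\in[iT,(i+1)T).
\end{equation}
Thus $\xi_i\in\bar\cX(\vartheta_i)$ for all $i$. In the \Lone{} controller we use
\begin{equation}\label{eq:choice}
\omega_0=\I,\qquad w_i=\Pi(\theta(iT))\hat\sigma(iT).
\end{equation}

\begin{remark}
The scaled state $\lambda z$ tolerates uncertainties of size $\lambda b+L\norm{\lambda z}$, while its bounds grow only by the factor $\lambda$. The margin $(\lambda-1)b$ will absorb the errors caused by sampling and filtering. This is why no small-gain or contraction property is required of the guide.
\end{remark}

\subsection{Computational perspectives}
The design takes $J$ steps of a set recursion. Online, each sample requires one convex program in the $m+2n$ variables $(\eta,e,e')$. The sets are general convex sets indexed by $\vartheta$, and representing them may be expensive. We make no claim of numerical efficiency. Other ways to stop such a recursion, for discrete-time linear systems, are given in \cite{rungger}.

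\section{Stability and Performance Analysis}\label{sec:analysis}
For a linear compensator let $\cM\triangleq B^\dagger+\cN\Pi$, so that $\cM B=\I$. The reference system of \cite{zhao} is
\begin{equation}\label{eq:ref}
\dot x_\rr=A_mx_\rr+B\omega u_\rr+\bar f(t,x_\rr),\qquad
\omega u_\rr=\cC\big(K_rr-\cM\bar f(\cdot,x_\rr)\big),\qquad y_\rr=C_mx_\rr,
\end{equation}
with $x_\rr(0)=x_0$. Let $\cG\triangleq\cH(\I-B\cC\cM)$, and let $x_{\rm in}$ solve $\dot x_{\rm in}=A_mx_{\rm in}$, $x_{\rm in}(0)=x_0$. Then
\begin{equation}\label{eq:refmap}
x_\rr=x_{\rm in}+\cH B\cC K_rr+\cG\bar f(\cdot,x_\rr).
\end{equation}

\subsection{Stability conditions}
The condition of \cite{zhao} is
\begin{equation}\label{eq:smallgain}
\gamma_m(L_1\rho_r+b_1)+\gamma_u(L_2\rho_r+b_2)+\gamma_r\bar r+\rho_{\rm in}<\rho_r
\end{equation}
for some $\rho_r<\rho$. Here $\gamma_m$, $\gamma_u$ and $\gamma_r$ are PPG bounds for $\cG B$, $\cG B_u$ and $\cH B\cC K_r$, and $\rho_{\rm in}$ bounds $\linf{x_{\rm in}}$. The other constants are $b_1=b\max\norm{B^\dagger}$, $L_1=L\max\norm{B^\dagger}+\max\norm{(\omega-\I)K_x}$, $b_2=b\max\norm{B_u^\dagger}$ and $L_2=L\max\norm{B_u^\dagger}$. It is shown in \cite[Section~V]{zhao} that \eqref{eq:smallgain} implies
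\begin{equation}\label{eq:R}
\linf{x_\rr}\le\rho_r\quad\text{for all admissible }(x_0,\theta,r)\text{ and all }f\in\textstyle\bigcup_{l>0}\cU_l .
\end{equation}
For linear compensators we assume only \eqref{eq:R}. For the guide compensator we assume only \eqref{eq:test}. The next lemma shows that no controller can do without \eqref{eq:test}.

\begin{lemma}\label{lem:necessary}
If $q$ is attainable for $\omega_0$, then \eqref{eq:test} holds for $(q,\omega_0,T)$ for every $T\in(0,1]$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1]$, and let $\cX_j^\epsilon$ be the sets built from $q+\epsilon$ with the same $E$. Take a causal controller that meets $q+\epsilon$ on $\cU_l$ with $l=2(b+LR)/T^2$.

Given $x_0$, $\vartheta_0$ and a finite list of moves $(\vartheta_{i+1},v_i,d_i)$, we construct continuous-time data. Let $\theta$ interpolate the points $(iT,\vartheta_i)$ linearly. Let $r(0)=0$ and $r=v_i$ on $(iT,(i+1)T]$. Let $d(t)$ be continuous with $d(0)=0$, move linearly to $d_i$ during $[iT,iT+T^2]$, and stay there until $(i+1)T$. Hold all three signals constant after the list ends. The data are admissible, and
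\[
f(t,x)\triangleq\big(b+L\min\{\norm x,R\}\big)d(t)
\]
belongs to $\cU_l$. The resulting trajectory meets $q+\epsilon$, so $\norm x,\norm{x_\id}\le R$. Consequently $\dot x=F$ and $\dot x_\id=F_\id$, evaluated at
\[
(\vartheta,z,\zeta,v,\eta,d)=(\theta,x,x_\id,r,u_\id-u,d(t)).
\]

Put $\xi_i=(x(iT),x_\id(iT))$, and let $\eta_i$ be the mean of $u_\id-u$ over $[iT,(i+1)T]$. Freezing $\theta$ and the state at time $iT$ changes the integral of $F$ or $F_\id$ over this interval by at most $\int_0^T2\Lambda Mt\,dt=\Lambda MT^2$. Replacing $d(t)$ by $d_i$ changes it by at most $(b+LR)T^2$. Since $F$ is affine in $\eta$, $\xi_{i+1}$ is a successor of $\xi_i$ under a reply with $\norm{\eta_i}\le\alpha_2+\epsilon$ and $\norm e,\norm{e'}\le ET^2$.

Let $\mathcal Y(\vartheta)$ be the set of final states of all such lists that end at $\vartheta$, including empty lists. By causality, appending a move does not alter earlier states. Hence every move from a point of $\mathcal Y(\vartheta)$ has a reply leading into $\mathcal Y(\vartheta^+)$. Since $\mathcal Y\subset\cX_0^\epsilon$, induction gives $\mathcal Y\subset\cX_j^\epsilon$ for all $j$. In particular $(x_0,x_0)\in\cX_J^\epsilon(\vartheta)$.

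Finally, $\bigcap_\epsilon\cX_j^\epsilon=\cX_j$. This is clear for $j=0$. Assume it for $j$, and fix $\xi\in\bigcap_\epsilon\cX_{j+1}^\epsilon(\vartheta)$ and a move. The replies allowed for $q+\epsilon$ that lead into $\cX_j^\epsilon(\vartheta^+)$ form nonempty compact sets, nested in $\epsilon$. A common element satisfies \eqref{eq:reply} and leads into $\cX_j(\vartheta^+)$. Thus $\xi\in\cX_{j+1}(\vartheta)$.
\end{proof}

\subsection{Bounds for the reference system and the guide}
In \cite{zhao}, the small-gain condition is used once for boundedness and again to compare two trajectories. The next lemma shows that boundedness over the whole class already permits the comparison.

\begin{lemma}\label{lem:incremental}
Suppose \eqref{eq:R} holds for given $k$, $\omega$ and $\rho_r<\rho$. Then $\linf{x_\rr}\le\rho_r$ for all $f\in\cU$. Furthermore, let $\Delta(t)$ be measurable with $\norm{\Delta(t)}\le L$, let $\bar\Delta\triangleq\Delta+B(\omega-\I)K_x$, and let $g$ be bounded and measurable. If a continuous $\chi$ satisfies $\chi=\cG(\bar\Delta\chi+g)$ on $[0,\tau]$, then
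\begin{equation}\label{eq:incremental}
\norm\chi_\tau\le(\rho_r/b)\norm g_\tau .
\end{equation}
\end{lemma}
\begin{proof}
Let $f\in\cU$, and let $P$ be the projection onto the closed ball of radius $\rho$. The function $f_j(t,x)=j\int_t^{t+1/j}f(s,Px)\,ds$ lies in $\cU_l$ with $l=2j(b+L\rho)$. For every finite $\tau$,
\[
\int_0^\tau\sup_x\norm{f_j(t,x)-f(t,Px)}\,dt\to0\qquad(j\to\infty).
\]
Indeed, this holds for each fixed $x$, and the supremum is controlled by a finite net of the ball and the common Lipschitz constant. For these uncertainties, \eqref{eq:ref} is a globally Lipschitz differential equation in $x_\rr$, $u_\rr$ and the state of $\cN$. By Gronwall's inequality, the solutions for $f_j$ converge on $[0,\tau]$ to the solution for $f(t,Px)$. The latter therefore satisfies $\norm{x_\rr}\le\rho_r<\rho$, and so it is also the solution for $f$.

By linearity it suffices to prove \eqref{eq:incremental} in the form $\norm\chi_\tau\le\rho_r$ when $\norm g_\tau\le b$. Extend $g$ and $\Delta$ by zero after $\tau$. Then $f(t,x)=g(t)+\Delta(t)x$ belongs to $\cU$. By \eqref{eq:refmap}, $\chi$ is its reference state for $x_0=0$ and $r=0$, and the first claim applies.
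\end{proof}

For the guide compensator, let $Z$ be the piecewise linear function with $Z(iT)=\lambda z_i$, and let $w(t)=w_i$ on $[iT,(i+1)T)$. The saturation in \eqref{eq:online} is inactive at step $i$ when
\begin{equation}\label{eq:noclip}
\norm{w_i}\le\lambda b+L\norm{Z(iT)} .
\end{equation}
From here on, the constants $c$ are also independent of $\lambda\in[1,2]$ and $\omega_0\in\Omega$.

\begin{lemma}\label{lem:guide}
Suppose \eqref{eq:test} holds. For every input sequence $w_i$ we have $Z(0)=x_0$ and
\begin{equation}\label{eq:Zbounds}
\linf Z\le\lambda\rho_*,\qquad\linf{Z-x_\id}\le\lambda\alpha_1+cT,\qquad\linf{C_mZ-y_\id}\le\lambda\alpha_3+cT .
\end{equation}
If \eqref{eq:noclip} holds whenever $iT<\tau$, then on $[0,\tau]$
\begin{equation}\label{eq:Zdyn}
\dot Z=(A+B\omega_0K_x)Z+B\omega_0(K_rr-\hat\eta)+w+g,\qquad \norm g_\tau\le c,\quad[g]_\tau\le cT .
\end{equation}
\end{lemma}
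\begin{proof}
Let $Z_\id$ interpolate the points $(iT,\lambda\zeta_i)$ linearly. The derivatives of $Z$ and $Z_\id$ are bounded by $2(M+E+1)$, and $\norm{\theta(t)-\vartheta_i}\le2MT$ on $[iT,(i+1)T]$. Hence \eqref{eq:guide} and \eqref{eq:online} give
\[
\dot Z_\id=A_mZ_\id+BK_r\cS r+O(T),
\]
with the matrices now evaluated at $\theta(t)$. Therefore $Z_\id-x_\id=\cH\big(BK_r(\cS r-r)+O(T)\big)$, which is $O(T)$ by Lemmas~\ref{lem:weak} and~\ref{lem:average}. Together with $\xi_i\in\cX_0(\vartheta_i)$, this proves \eqref{eq:Zbounds}. Under \eqref{eq:noclip} we have $\lambda(b+L\norm{z_i})d_i=w_i$. The same computation then gives \eqref{eq:Zdyn} with $g=B\omega_0K_r(\cS r-r)+O(T)$.
\end{proof}

\subsection{Transient and steady-state performance}
On each sampling interval, \eqref{eq:control} is a linear equation with a bounded input. The closed-loop solution therefore exists for as long as $x$ stays bounded. The following estimate serves both compensators.

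\begin{lemma}\label{lem:apriori}
Given $c_\eta>0$, there are $T_1>0$ and $c$ with the following property. Let $f\in\cU$, $T\le T_1$ and $kT\le h_0$. If the closed loop \eqref{eq:plant}, \eqref{eq:predictor}--\eqref{eq:control} satisfies $\norm x_\tau\le\rho$ and $\norm{\hat\eta}_\tau\le c_\eta(1+\norm{\Pi\hat\sigma}_\tau)$, then
\begin{gather}
\norm u_\tau+\norm\sigma_\tau+\norm{\dot x}_\tau\le c,\qquad[\hat\sigma-\sigma]_\tau\le cT,\label{eq:apriori}\\
\norm{\Pi(\theta(iT))\hat\sigma(iT)}\le b+L\norm{x(iT)}+cT\qquad(iT\le\tau).\label{eq:wbound}
\end{gather}
\end{lemma}
\begin{proof}
Let $U=\norm u_\tau<\infty$. Then $\norm\sigma_\tau\le c(1+U)$. We have $\Pi\sigma=\Pi f$, $B^\dagger\sigma=(\omega-\I)u+B^\dagger\bar f$ and $\hat\sigma=\cS\sigma$. So \eqref{eq:average} yields
\begin{equation}\label{eq:split}
\norm{\Pi\hat\sigma-\cS(\Pi f)}_\tau\le cT(1+U),\qquad
\norm{B^\dagger\hat\sigma-(\omega-\I)\cS_0u}_\tau\le c(1+TU).
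\end{equation}
In particular $\norm{\hat\eta}_\tau\le c(1+TU)$. Thus \eqref{eq:control} has the form \eqref{eq:fast} with $\norm p_\tau\le c(1+TU)$. Lemma~\ref{lem:fast} gives $U\le c(1+TU)$, and hence $U\le2c$ if $cT_1\le1/2$. The rest of \eqref{eq:apriori} follows from \eqref{eq:plant2} and \eqref{eq:average}. For $s\in[(i-1)T,iT]$ we now have $\norm{f(s,x(s))}\le b+L\norm{x(iT)}+cT$. With \eqref{eq:split} and $\hat\sigma(0)=0$, this proves \eqref{eq:wbound}.
\end{proof}

Our first theorem concerns the unmodified controller of \cite{zhao}.

\begin{theorem}\label{thm:ref}
Let Assumptions~\ref{as:gain}--\ref{as:f} hold. Consider the controller \eqref{eq:predictor}--\eqref{eq:control} with a linear compensator, and let $\rho_r<\rho$. There are $T_0>0$ and $c$, both independent of $k$ and $\omega$, such that the following holds. If \eqref{eq:R} holds for $k$ and $\omega$, and if $T\le T_0$ and $kT\le h_0$, then for all admissible $(x_0,\theta,r)$ and all $f\in\cU$,
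\begin{gather}
\linf x\le\rho_r+cT,\qquad\linf u\le c,\label{eq:thm1a}\\
\linf{x-x_\rr}\le cT,\qquad\linf{y-y_\rr}\le cT,\qquad\linf{u-u_\rr}\le c\min\{1,(1+k)T\}.\label{eq:thm1b}
\end{gather}
Conversely, fix $k$ and $\omega$. If $\limsup_{T\to0}\linf x\le\rho_r$ for each admissible $(x_0,\theta,r)$ and each $f\in\bigcup_l\cU_l$, then \eqref{eq:R} holds.
\end{theorem}
\begin{proof}
Suppose $\norm x_\tau\le\rho$. Lemma~\ref{lem:apriori} applies for small $T$, because $\cN$ has finite PPG. Put $\tilde\sigma=\hat\sigma-\sigma$. Since $\cM\sigma=(\omega-\I)u+\cM\bar f$, the control law reads
\begin{equation}\label{eq:umap}
\omega u=\cC\big(K_rr-\cM\bar f(\cdot,x)-\cM\tilde\sigma\big).
\end{equation}
Substituting this in \eqref{eq:plant2} and subtracting \eqref{eq:refmap}, we obtain
\begin{equation}\label{eq:diff}
x-x_\rr=\cG\big(\bar f(\cdot,x)-\bar f(\cdot,x_\rr)\big)-\chi_0,\qquad\chi_0\triangleq\cH B\cC\cM\tilde\sigma .
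\end{equation}
Lemma~\ref{lem:weak} and \eqref{eq:apriori} give $\norm{\chi_0}_\tau\le c[\tilde\sigma]_\tau\le cT$.

Assume \eqref{eq:R}. By Lemma~\ref{lem:incremental}, $x_\rr$ also stays in the ball of radius $\rho$. As in global linearization \cite{boyd}, define
\[
\Delta(t)=\frac{\big(f(t,x)-f(t,x_\rr)\big)(x-x_\rr)^\top}{\norm{x-x_\rr}^2},
\]
with $\Delta=0$ where $x=x_\rr$. Then $\norm\Delta\le L$ and $\bar f(t,x)-\bar f(t,x_\rr)=\bar\Delta(x-x_\rr)$. By \eqref{eq:diff}, $\chi=x-x_\rr+\chi_0$ satisfies $\chi=\cG(\bar\Delta\chi-\bar\Delta\chi_0)$. Hence \eqref{eq:incremental} gives
\begin{equation}\label{eq:close}
\norm{x-x_\rr}_\tau\le\big(1+\norm{\bar\Delta}_\tau\,\rho_r/b\big)\norm{\chi_0}_\tau\le cT .
\end{equation}
Choose $T_0\le T_1$ with $\rho_r+cT_0<\rho$. We have $\norm{x_0}\le\rho_r$, and \eqref{eq:close} rules out a first time at which $\norm x=\rho$. So \eqref{eq:apriori} and \eqref{eq:close} hold for every $\tau$. This proves \eqref{eq:thm1a} and the first two bounds in \eqref{eq:thm1b}.

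By \eqref{eq:ref} and \eqref{eq:umap},
\[
\omega(u-u_\rr)=-\cC\cM\bar\Delta(x-x_\rr)-\cC\cM\tilde\sigma .
\]
Lemma~\ref{lem:weak} bounds the two terms by $cT$ and $c(1+k)T$. Also, $\omega^{-1}$ is bounded on $\Omega$, and both $u$ and $u_\rr$ are bounded by $c$. This proves the last bound in \eqref{eq:thm1b}.

For the converse, fix the data and $f\in\cU_l$. For small $T$ we have $kT\le h_0$ and $\linf x\le\rho$, so \eqref{eq:diff} holds with $\linf{\chi_0}\le cT$. The definition of $\cG$ implies $\norm{\cG g}_t\le c\int_0^t\norm g_s\,ds$, and $\bar f$ is globally Lipschitz. Gronwall's inequality gives $\norm{x-x_\rr}_\tau\le cTe^{c\tau}$. Letting $T\to0$ shows that $\norm{x_\rr}_\tau\le\rho_r$ for every $\tau$.
\end{proof}

\begin{remark}
Since \eqref{eq:smallgain} implies \eqref{eq:R}, the terms $\gamma_1$ and $\gamma_2$ in Theorems~1 and~2 of \cite{zhao} may be replaced by the bounds in \eqref{eq:thm1b}. If $K_0=\I$ and $\max_\Omega\norm{\omega-\I}<1$, one sampling time serves all bandwidths that satisfy \eqref{eq:R}. The gain interval $[0.5,1.5]$ used in the flight example of \cite{zhao} is of this kind.
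\end{remark}

We now turn to the distance from the ideal system.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:gain}--\ref{as:f} hold, and let $q=(\rho_*,\alpha_1,\alpha_2,\alpha_3)$ with $\rho_*<\rho$. There are positive constants $\delta_0$, $c_\lambda$ and $c$ such that the following holds. Suppose that $\delta\triangleq T+1/k\le\delta_0$, that $kT\le h_0$, and that \eqref{eq:test} holds for $(q,\I,T)$. Use the controller \eqref{eq:predictor}--\eqref{eq:control} with the guide compensator \eqref{eq:online}--\eqref{eq:choice} and $\lambda=1+c_\lambda\delta$. Then for all $\omega\in\Omega$, all admissible $(x_0,\theta,r)$ and all $f\in\cU$,
\begin{equation}\label{eq:thm2}
\linf x\le\rho_*+c\delta,\quad\linf{x-x_\id}\le\alpha_1+c\delta,\quad\linf{y-y_\id}\le\alpha_3+c\delta,\quad\linf u\le c .
\end{equation}
Condition \eqref{eq:test} holds automatically if $q$ is attainable for $\I$.
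\end{theorem}
\begin{proof}
The last sentence is Lemma~\ref{lem:necessary}. For the rest, first let $\lambda\in[1,2]$ be arbitrary. Call $\tau$ {\em regular} if $\norm x_\tau\le\rho$ and \eqref{eq:noclip} holds whenever $iT<\tau$. Since $\norm{\hat\eta}\le2\alpha_2$, Lemma~\ref{lem:apriori} applies to every regular $\tau$ when $T\le T_1$.

By \eqref{eq:control}, $u=K_rr-\hat\eta-B^\dagger\hat\sigma-K^{-1}\dot u$. Therefore \eqref{eq:plant2} becomes
\[
\dot x=A_mx+B(K_rr-\hat\eta)+\Pi\hat\sigma+(\sigma-\hat\sigma)-BK^{-1}\dot u .
\]
Subtracting \eqref{eq:Zdyn} with $\omega_0=\I$ gives, for regular $\tau$,
\[
x-Z=\cH\big((\Pi\hat\sigma-w)+(\sigma-\hat\sigma)-BK^{-1}\dot u-g\big)\quad\text{on }[0,\tau].
\]
The first term is $O(T)$, because $\hat\sigma$ is bounded and constant on each sampling interval. The second and fourth terms have $[\,\cdot\,]_\tau\le cT$. For the third, Lemma~\ref{lem:weak} gives $[BK^{-1}\dot u]_\tau\le c\norm u_\tau/k\le c/k$. Using Lemma~\ref{lem:weak}(b) and then \eqref{eq:wbound}, we obtain
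\begin{equation}\label{eq:two}
\norm{x-Z}_\tau\le c_1\delta,\qquad \norm{w_i}\le b+L\norm{Z(iT)}+c_2\delta\quad(iT\le\tau).
\end{equation}
The constants $c_1$ and $c_2$ do not depend on $\lambda$.

Now set $c_\lambda=c_2/b$. Choose $\delta_0\le T_1$ so that $\lambda\le2$ and $\lambda\rho_*+c_1\delta<\rho$ whenever $\delta\le\delta_0$. By \eqref{eq:Zbounds} and \eqref{eq:two}, every regular $\tau$ then satisfies $\norm x_\tau<\rho$, and \eqref{eq:noclip} holds for all $iT\le\tau$.

The time $0$ is regular. Suppose $iT$ is regular. Then \eqref{eq:noclip} holds at step $i$. If $\norm x$ first reached $\rho$ at some $\tau\in(iT,(i+1)T]$, that $\tau$ would be regular, contradicting $\norm x_\tau<\rho$. So $(i+1)T$ is regular. By induction, \eqref{eq:apriori} and \eqref{eq:two} hold for all $\tau$. Combining them with \eqref{eq:Zbounds} proves \eqref{eq:thm2}.
\end{proof}

\begin{remark}
With $k=h/T$ for a fixed finite $h\in(0,h_0]$, the excess in \eqref{eq:thm2} is $O(T)$. Designing for the gain $\I$ loses nothing in the state and output bounds. Indeed, an input $u$ under the gain $\omega$ and the input $\omega(K_xx+u)-K_xx$ under the gain $\I$ produce the same state. So if $q$ is attainable for some $\omega\in\Omega$, it is attainable for $\I$ after a change of $\alpha_2$ alone.
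\end{remark}

\subsection{Matching the input bound}\label{sec:input}
Theorem~\ref{thm:opt} keeps the input bounded but does not preserve $\alpha_2$. To preserve it, we use \eqref{eq:rate} to identify $\omega$. The predictor and the adaptive law are retained, and \eqref{eq:control} is replaced as follows.

Let $\alpha_2>0$, $t_1\triangleq(m+1)T$ and $\mathbf e_0\triangleq0$. For $j=0,\dots,m$, apply $u=u_\id(0)+\alpha_2\mathbf e_j$ on $[jT,(j+1)T)$. At time $t_1$, let $\omega_0$ be a point of $\Omega$ nearest to the matrix with columns
\begin{equation}\label{eq:ident}
\mathbf e_j+\alpha_2^{-1}B^\dagger(\theta(0))\big(\hat\sigma((j+1)T)-\hat\sigma(T)\big),\qquad j=1,\dots,m .
\end{equation}
Run the guide compensator for this $\omega_0$, with
\begin{equation}\label{eq:w3}
w_i=0\quad(iT<t_1),\qquad w_i=\hat\sigma(iT)-\cS\big(B(\omega_0-\I)u_{\rm total}\big)(iT)\quad(iT\ge t_1).
\end{equation}
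Its first $m+1$ steps are computed at time $t_1$ from stored data. For $t\ge t_1$ apply
\begin{equation}\label{eq:control3}
u=u_\id-\hat\eta+(\omega_0^{-1}-\I)K_x(x-Z).
\end{equation}
This law is causal, since $Z$ on $[iT,(i+1)T]$ is known at time $iT\ge t_1$.

\begin{theorem}\label{thm:input}
Let Assumptions~\ref{as:gain}--\ref{as:f} hold, and let $\rho_*<\rho$, $\alpha_2>0$ and $l>0$. There are positive constants $T_0$, $c_\lambda$ and $c$, which may depend on $l$, such that the following holds. Let $T\le T_0$, and suppose \eqref{eq:test} holds for $(q,\omega_0,T)$ for every $\omega_0\in\Omega$. This is the case if $q$ is attainable for every gain in $\Omega$. Use the controller above with $\lambda=1+c_\lambda T$. Then for all $\omega\in\Omega$, all admissible $(x_0,\theta,r)$ and all $f\in\cU$ that satisfy \eqref{eq:rate},
\begin{gather*}
\linf x\le\rho_*+cT,\qquad\linf{x-x_\id}\le\alpha_1+cT,\qquad\linf{y-y_\id}\le\alpha_3+cT,\\
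\norm{u(t)-u_\id(t)}\le
\begin{cases}
\alpha_2+\norm{u_\id(t)-u_\id(0)},&t<t_1,\\
\alpha_2+cT,&t\ge t_1.
\end{cases}
\end{gather*}
\end{theorem}
\begin{proof}
The input is bounded on $[0,t_1)$, and $\norm{x_0}\le\rho_*<\rho$. For small $T$, the state therefore stays in the ball of radius $\rho$ on $[0,t_1]$, with $x=x_0+O(T)$. By \eqref{eq:rate} and $\hat\sigma=\cS\sigma$, for $j=0,\dots,m$,
\[
\hat\sigma((j+1)T)=B(\omega-\I)\big(K_xx_0+u_\id(0)+\alpha_2\mathbf e_j\big)+f(0,x_0)+O(T),
\]
with the matrices evaluated at $\theta(0)$. So the matrix \eqref{eq:ident} equals $\omega+O(T)$, and $\norm{\omega_0-\omega}\le cT$.

Put $\sigma'\triangleq f+B(\omega-\omega_0)u_{\rm total}$. Then $\dot x=Ax+B\omega_0u_{\rm total}+\sigma'$, and \eqref{eq:w3} gives $w=\cS\sigma'$ for $t\ge t_1$. Let $\tau\ge t_1$ be regular in the sense of the preceding proof. On $[0,\tau]$ the signals $u$ and $\dot x$ are bounded by $c$, and
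\begin{equation}\label{eq:sigmaprime}
\norm{\sigma'(t)}\le b+L\norm{x(t)}+cT .
\end{equation}
For $t\ge t_1$, \eqref{eq:control3} means that $u_{\rm total}=K_xZ+K_rr-\hat\eta+\omega_0^{-1}K_x(x-Z)$. With \eqref{eq:Zdyn}, this gives
\[
\tfrac d{dt}(x-Z)=A_m(x-Z)+(\sigma'-\cS\sigma')-g+g'\quad\text{on }[0,\tau],
\]
where $g'$ is bounded by $c$ and vanishes after $t_1$. Hence $[g']_\tau\le ct_1\le cT$. Lemmas~\ref{lem:weak} and~\ref{lem:average} give $\norm{x-Z}_\tau\le cT$. Together with \eqref{eq:sigmaprime}, this yields \eqref{eq:two} with $\delta=T$.

The time $t_1$ is regular, because $w_i=0$ before it. The choice of $c_\lambda$ and the induction in the proof of Theorem~\ref{thm:opt} now apply unchanged, and give $\linf{x-Z}\le cT$. The state and output bounds follow from \eqref{eq:Zbounds}. The input bound follows from \eqref{eq:control3} and $\norm{\hat\eta}\le\lambda\alpha_2$ for $t\ge t_1$, and from the definition of $u$ for $t<t_1$.
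\end{proof}

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:gain}--\ref{as:stable} hold and let $\omega\in\Omega$. The following are equivalent: (i) $q$ is attainable for $\omega$; (ii) \eqref{eq:test} holds for $(q,\omega,T)$ for all $T\in(0,1]$; (iii) it holds along some sequence $T\to0$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:necessary} shows that (i) implies (ii), and (ii) implies (iii). Assume (iii). The classes $\cU_l$ do not depend on $\rho$, so we may take $\rho>\rho_*$. A causal controller may use $\omega$. We can therefore apply \eqref{eq:w3} and \eqref{eq:control3} with $\omega_0=\omega$ and $t_1=0$. The preceding proof, without its first paragraph and without the need for $\alpha_2>0$, shows that this controller meets $q+cT$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Sharpness of the orders in $T$}
Consider $\dot x=-x+u+f(t)$ and $y=x$, with $\Omega=\{1\}$, $K_0=1$, $K_x=K_r=0$ and $L=\rho_0=0$. Condition \eqref{eq:R} holds for every $k$ with $\rho_r=2b$. For $f\equiv b$ we have $u_\rr(t)=-b(1-e^{-kt})$ and $x_\rr(t)\to0$. In the adaptive loop with a linear compensator, $u=0$ on $[0,T]$ and $\hat\sigma=e^{-aT}b$ afterwards. Thus
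\[
u(T)-u_\rr(T)=b(1-e^{-kT}),\qquad\lim_{t\to\infty}(x-x_\rr)=\lim_{t\to\infty}(u-u_\rr)=b(1-e^{-aT}).
\]
All three orders in \eqref{eq:thm1b} are therefore attained.

For the same plant, $q=(0,0,b,0)$ is attainable through $u=-f$. Consider any controller whose input on $[0,T)$ does not depend on $f$, as is the case for those in Theorems~\ref{thm:opt} and~\ref{thm:input}. The values of $x(T)$ for $f\equiv b$ and $f\equiv-b$ differ by $2b(1-e^{-T})$. One of them has modulus at least $b(1-e^{-T})$, so an excess of order $T$ cannot be avoided.

\subsection{Conservatism of the small-gain condition}
For $N\ge1$, let $\Theta=[0,1]$, $\Theta_d=[-1,1]$, $\Omega=\{1\}$, $K_0=1$ and
\[
A(\theta)=\begin{bmatrix}-1&-N\theta&0\\N^3\theta&-N^2&0\\0&0&-1\end{bmatrix},\qquad B=\mathbf e_3 .
\]
\begin{proposition}
For this plant the following hold.
\begin{enumerate}
\item[(a)] If $L<1$, then for $K_x=0$, $K_r=0$, $\cN=0$ and any $k>0$, condition \eqref{eq:R} holds with a finite $\rho_r$.
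\item[(b)] If $L\ge1$, no $q$ is attainable.
\item[(c)] For every choice of baseline gain, filter and linear compensator, \eqref{eq:smallgain} requires $L<4N^{-1/3}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Subscripts denote components in this proof.

(a) The function $V_0=x_1^2+x_2^2/N^2+x_3^2$ has derivative $-2\norm x^2$ along $\dot x=Ax$, so Assumption~\ref{as:stable} holds. Write $x$ for the reference state, and put $p=x_3+u_\rr/k$. Then $\dot p=-x_3$ and $\dot x_3=-(1+k)x_3+kp+f_3$. Using $\norm f\le b+L\norm x$, we obtain
\[
\tfrac d{dt}(V_0+kp^2)\le-2(1-L)\norm x^2+2b\norm x,\qquad
\tfrac d{dt}(-x_3p)\le-\tfrac k2p^2+C_1(1+\norm x^2),
\]
where $C_1$ depends only on $k$ and $b$. For small $\epsilon>0$, the form $V=V_0+kp^2-\epsilon x_3p$ is positive definite. It satisfies $\dot V\le-\mu V+C_2$ with $\mu>0$ and $C_2$ independent of $\theta$ and $f$. This gives \eqref{eq:R}.

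(b) Take $\theta\equiv0$ and $f=(b+x_1)\mathbf e_1$. Then $\dot x_1=b$ for every input.

(c) Let $\gamma$ be the PPG from $f_1$ to $(x_1,x_2)$. Neither the input nor $x_3$ affects these two states. Hence $\gamma\le\gamma_u\max\norm{B_u^\dagger}$ for every design, and \eqref{eq:smallgain} implies $L\gamma<1$. The choice $\theta\equiv0$ shows that $\gamma\ge1$.

Apply $f_1\equiv1$ from rest, with $\theta=0$ until $x_1=1/2$. Restart the clock at that moment and let $\theta=\min\{t,1\}$. Since $|x_2|\le\gamma$, we have $x_1(t)\ge1/2-N\gamma t^2/2$. Thus $x_1\ge1/4$ up to $t_*=(2N\gamma)^{-1/2}\le1$, and
\[
\gamma\ge x_2(t_*)\ge\frac{N^3}4\int_0^{t_*}e^{-N^2(t_*-s)}s\,ds\ge\frac{Nt_*}4-\frac1{4N}.
\]
As $1/N\le\gamma$, this gives $5\gamma\ge\sqrt{N/(2\gamma)}$. Hence $\gamma^3\ge N/50$ and $L<4N^{-1/3}$.
\end{proof}
For globally $L$-Lipschitz uncertainties, Theorem~\ref{thm:ref} thus covers every $L$ that any controller can tolerate in this example. The fraction of that range covered by \eqref{eq:smallgain} tends to zero as $N\to\infty$.

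\subsection{One unmatched direction}
In the following case, the range of $L$ for which Theorem~\ref{thm:opt} provides finite bounds has a closed form.

\begin{proposition}
Suppose $n=m+1$ and a fixed unit vector $\nu$ satisfies $\nu^\top B(\theta)=0$ on $\Theta$. Some $q$ is attainable for $\I$ if and only if
\[
L<L^*\triangleq\min_{\vartheta\in\Theta,\ s\ge0}\norm{A(\vartheta)^\top\nu-s\nu}.
\]
\end{proposition}
\begin{proof}
Put $\beta=A^\top\nu$ and $\chi=\nu^\top x$, so that $\dot\chi=\beta^\top x+\nu^\top f$. If $L\ge L^*$, take a minimizer $(\vartheta,s)$, and let $\theta\equiv\vartheta$, $x_0=0$ and $f=\nu\big(b-(\beta-s\nu)^\top x\big)$. This $f$ belongs to every $\cU_l$. Then $\dot\chi=s\chi+b$, and $\chi$ is unbounded for every input.

Let $L<L^*$ and $g_0=\max\{0,\nu^\top\beta\}\nu-\beta$. Then $\nu^\top g_0\ge0$, $\beta^\top g_0=-\norm{g_0}^2$ and $\norm{g_0}\ge L^*$. For small $\epsilon>0$, the vector $g=(g_0+\epsilon\nu)/(\nu^\top g_0+\epsilon)$ is Lipschitz in $\theta$. It satisfies $\nu^\top g=1$ and $\beta^\top g+L\norm g\le-\mu$ on $\Theta$ for some $\mu>0$. The vector $\psi=x-g\chi$ obeys
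\[
\dot\psi=(\I-g\nu^\top)(A_mx+f)-\dot g\chi+Bu .
\]
Every term here, and $\psi$ itself, is orthogonal to $\nu$ and so lies in the range of $B$. The causal controller
\[
u=-B^\dagger\big((\I-g\nu^\top)(A_mx+f)-\dot g\chi+\psi\big)
\]
therefore gives $\dot\psi=-\psi$ and $\frac d{dt}|\chi|\le-\mu|\chi|+b+c\norm\psi$. So $x$ and $u$ are bounded uniformly in the data and in $l$. The ideal system is bounded by Assumption~\ref{as:stable}, and hence some $q$ is attainable.
\end{proof}

\section{Conclusion}
For LPV systems with unknown input gain and unmatched Lipschitz uncertainties, robust boundedness of the reference system is the exact condition for robust boundedness of the \Lone{} controller of \cite{zhao} under fast sampling. It yields a state error of sharp order $T$. With a guide compensator, the same architecture achieves every state and output bound that is attainable in the sense of Definition~\ref{def:attain}, up to $O(T+1/k)$. A rate bound and a short identification phase extend this to the input bound after that phase.

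The analysis does not include measurement noise or input delay, both of which limit the usable bandwidth. A controller designed for one small value of $l$ may also do better than bounds that hold for all $l$. The optimal bounds for fixed $l$, and economical representations of the sets $\cX_j$, are left open.

\end{document}
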